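# Global Optimality Conditions in Quadratic Maximization when Few Constraints Are Active Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the global maximizers of an arbitrary quadratic function over a bounded subset of $\mathbb R^n$ defined by $m$ convex quadratic inequalities satisfying Slater's condition. Suppose that at most $p<n$ constraints are active at any one feasible point. Then a feasible point is globally optimal if and only if its value is certified by ordinary Lagrange multipliers on the members of a $(p-1)$-parameter family of flats of codimension $p-1$ which sweeps out the interior of the feasible set. The number $p-1$ depends neither on $n$ nor on $m$, and it cannot be lowered. Versions for nonconvex constraints are given when the strictly feasible points are dense in the feasible set.

**Key words:** global optimality condition, quadratic constraints, S-lemma, duality gap, Grassmannian

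## 1. Introduction

We are concerned with the problem

$$(\mathcal P)\quad\begin{cases}\text{maximize} & f(x):=\frac12\langle Ax,x\rangle+\langle a,x\rangle+\alpha\\ \text{subject to} & g_i(x):=\frac12\langle Q_ix,x\rangle+\langle b_i,x\rangle+c_i\leqslant0,\quad i=1,\dots,m,\end{cases}$$

where $A,Q_1,\dots,Q_m$ are symmetric matrices of order $n$. We write $C$ for the feasible set, $C^\circ$ for the set where all the $g_i$ are negative, and $\mathcal L(x,\mu):=f(x)-\sum_i\mu_ig_i(x)$ for the Lagrangian.

For one strictly feasible constraint, $\bar x\in C$ is a global maximizer exactly when $\mathcal L(\cdot,\mu)\leqslant f(\bar x)$ on $\mathbb R^n$ for some $\mu\geqslant0$ ([12]). This fails for two ellipsoids. In that case one knows necessary conditions on the inertia of the Hessian of $\mathcal L$ ([13, 15]), a test for the presence of a duality gap ([2]), and copositivity conditions which are complete in the degenerate case ([8]). Local conditions based on multipliers of bounded index exist for any $m$ ([3]). For fixed $m$ and at least one ellipsoidal constraint, the problem can be solved to prescribed accuracy in polynomial time ([4]).

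For a convex $f$ and $m$ ellipsoids satisfying Slater's condition, Hiriart-Urruty [9, Theorem 8] gave a necessary and sufficient condition. It adds to the Karush–Kuhn–Tucker conditions one inequality for each half-line entering $C$ from $\bar x$. It thus involves $n-1$ parameters, however simple the constraints may be.

Our purpose is to show that *the number of parameters needed is governed by the number of constraints that can be active together*. Let the $g_i$ be convex, let $C$ be bounded with $C^\circ\neq\emptyset$, and suppose that at most $p<n$ constraints are active at any point of $C$. For every quadratic $f$, global optimality is then equivalent to the classical Lagrangian condition along a $(p-1)$-parameter family of flats of codimension $p-1$ (Theorem 2). On each flat this is a linear matrix inequality, and at most $p$ multipliers are nonzero. That the flats leave no point out is itself certified, by a boundary condition and a parity count. Both occurrences of $p-1$ are optimal, already in the class of problems of [9] (Theorem 4). Theorem 5 treats nonconvex constraints when $C$ is the closure of $C^\circ$.

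The closest work in method is that of Agrachev and Lerario [1]. From it we take the idea of studying the pairs (quadratic form, point where it is positive) by projecting onto the space of forms. Using their spectral sequence, Blekherman and Dunbar [6, Proposition 3.4] showed that, for three forms without a common projective zero, infeasibility is certified by a definite combination or by a noncontractible loop of combinations with at most one nonpositive eigenvalue. Combinations that are semidefinite on a hyperplane are also used in [5]. What we add is the construction of the families of flats, and a bound on their dimension that does not involve $m$.

Our families are semialgebraic. We give no bound on their degree and make no claim about the cost of finding them.

## 2. A global optimality condition along families of flats

We identify $x\in\mathbb R^n$ with the point $[x:1]$ of the real projective space $\mathbb P$ of dimension $n$. Fix $0\leqslant k<n$ and put $\ell:=n+1-k$. For a subspace $E\subset\mathbb R^{n+1}$, let $\mathbb PE$ be its projective space and $\operatorname{Gr}E$ the set of its $\ell$-dimensional subspaces. The elements $L$ of $\mathbb G:=\operatorname{Gr}\mathbb R^{n+1}$ are identified with the *flats* $\mathbb PL$ of codimension $k$. For $\mathcal Z\subset\mathbb G$, the union of the flats of $\mathcal Z$ is denoted by $|\mathcal Z|$. We set $\dim\emptyset=-\infty$.

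We use the following standard facts on semialgebraic sets ([7]).

- Compact sets can be triangulated compatibly with finitely many subsets.
- Choices can be made semialgebraically, and semialgebraic maps are piecewise continuous.
- A family of $d$-dimensional fibres over an $e$-dimensional base has dimension $d+e$.
- For $Y\ne\emptyset$, the frontier $\overline Y\setminus Y$ has smaller dimension than $Y$.

Homology is Borel–Moore homology with coefficients in $\mathbb Z/2$, which is ordinary homology for compact sets. It is computed by semialgebraic chains ([7, section 11.7], [10, appendix]). A $d$-chain is a closed semialgebraic subset of pure dimension $d$, and chains are added modulo 2. In a triangulation, the boundary $\partial$ of a $d$-chain consists of the $(d-1)$-simplices that are faces of an odd number of its $d$-simplices. Proper maps push chains forward by counting preimages modulo 2.

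DEFINITION. A *sweep of order $k$* is a $k$-chain $\mathcal Z\subset\mathbb G$ such that:

- (S1) $\dim|\partial\mathcal Z|\leqslant n-2$;
- (S2) each point of some nonempty open subset of $\mathbb P$ lies on an odd number of flats of $\mathcal Z$.

The pairs $(L,[z])$ with $z\in L$ form a bundle over $\mathbb G$ whose fibre is a projective space of dimension $n-k$. Pull a chain back to this bundle and push it forward to $\mathbb P$. This defines a map $S$ on chains which raises dimensions by $n-k$ and commutes with $\partial$.

If $\mathcal Z$ is a sweep, the $n$-chain $S\mathcal Z$ is a cycle by (S1) and is nonzero by (S2). The only nonzero $n$-cycle of $\mathbb P$ is $\mathbb P$ itself. Hence

$$|\mathcal Z|=\mathbb P\quad\text{for every sweep }\mathcal Z.\tag{1}$$

Our optimality condition at $\bar x\in C$ is the following.

$(\mathrm O_k)$ *There is a sweep of order $k$ such that, for each of its flats $F$ meeting $C^\circ$, some $\mu\in\mathbb R^m_+$ satisfies*

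$$\mathcal L(x,\mu)\leqslant f(\bar x)\quad\text{for all }x\in F\cap\mathbb R^n.\tag{2}$$

Suppose that $(\mathrm O_k)$ holds. By (1), any $x\in C^\circ$ lies on one of these flats, so that $f(x)\leqslant\mathcal L(x,\mu)\leqslant f(\bar x)$. We therefore have:

LEMMA 1. *If $C$ is the closure of $C^\circ$, condition $(\mathrm O_k)$ implies that $\bar x$ is a global maximizer.*

REMARKS 1.

- If $F\cap\mathbb R^n=\{x_F+Zu:u\in\mathbb R^{n-k}\}$, then (2) is the following linear matrix inequality in $\mu$:
$$\begin{pmatrix}Z^\top(\sum_i\mu_iQ_i-A)Z&-Z^\top\nabla_x\mathcal L(x_F,\mu)\\-\nabla_x\mathcal L(x_F,\mu)^\top Z&2\,(f(\bar x)-\mathcal L(x_F,\mu))\end{pmatrix}\succeq0.$$
In particular, $(\mathrm O_0)$ is the classical Lagrangian condition.
- Property (S1) is a system of equations in the parameters alone. Let the columns of $N(s)$, $s\in\mathbb R^{k-1}$, be a basis of $L$ along a smooth piece of $\partial\mathcal Z$. Then (S1) says that the maximal minors of the Jacobian of $(s,u)\mapsto N(s)u$ vanish as polynomials in $u$.
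- Property (S2) can be verified at one point. By compactness and the inverse function theorem, it is enough that an odd number of flats pass through that point, each of them transversally at a smooth point of $\mathcal Z$.

It remains to prove necessity, with $k$ as small as possible. We first do so in a homogeneous setting.

### 2.1. SWEEPS ASSOCIATED WITH A SET OF QUADRATIC FORMS

For a symmetric matrix $M$ of order $n+1$, let $E(M)$ be the sum of its eigenspaces with nonnegative eigenvalues. For a locally closed semialgebraic set $X$ of such matrices, put

$$P_X:=\{(M,[z])\in X\times\mathbb P:\langle Mz,z\rangle\geqslant0\},\qquad G_X:=\{(M,L)\in X\times\mathbb G:L\subset E(M)\}.$$

The set $G_X$ is closed in $X\times\mathbb G$, because $E(M)$ is the kernel of the negative part of $M$, and the negative part depends continuously on $M$. For $\mathcal D\subset G_X$, put

$$|\mathcal D|:=\{(M,[z]):z\in L\text{ for some }(M,L)\in\mathcal D\}\subset P_X.$$

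A subscript denotes the part lying over a point or a subset of $X$.

When $\mathcal D$ is closed and semialgebraic, the construction of $S$, with $M$ carried along, gives maps

$$S:H_d(G_X,\mathcal D)\to H_{d+n-k}(P_X,|\mathcal D|).$$

They commute with closed inclusions, with restriction to open subsets of $X$, and with connecting homomorphisms. We call $(X,\mathcal D)$ *good* if $S$ is surjective for $d=k$ and injective for $d=k-1$. The model for this property is the following.

LEMMA 2. *Let $j\geqslant0$, and let $V\subset E$ be subspaces with $\dim V=\min\{\dim E,\ell+j-2\}$. Then*

$$S:H_d(\operatorname{Gr}E,\operatorname{Gr}V)\to H_{d+\ell-1}(\mathbb PE,|\operatorname{Gr}V|)$$

*is surjective for $d=j$ and injective for $d=j-1$.*

*Proof.* The set $|\operatorname{Gr}V|$ is empty or equal to $\mathbb PV$, and its dimension is at most $\ell+j-3$. For $d\in\{j-1,j\}$, the target is therefore zero if $\dim E<\ell+d$. Otherwise it is $\mathbb Z/2$, generated by a projective subspace of dimension $d+\ell-1$.

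Take a complete flag $E_1\subset E_2\subset\cdots$ of $E$ passing through $V$. For $0\leqslant d\leqslant\dim E-\ell$, the $d$-cycle

$$\kappa_d:=\{L:E_{\ell-1}\subset L\subset E_{\ell+d}\}$$

satisfies $S\kappa_d=\mathbb PE_{\ell+d}$. This proves surjectivity.

For injectivity we may assume $j\geqslant1$ and $V\neq E$, since the source is zero otherwise. The Schubert cell with symbol $s_1<\dots<s_\ell$ has dimension $\sum_t(s_t-t)$ ([11, section 6]). It lies outside $\operatorname{Gr}V$ exactly when $s_\ell\geqslant\ell+j-1$. The only such cell of dimension $j-1$ is the open cell of $\kappa_{j-1}$. So the source is generated by $\kappa_{j-1}$, whose image is nonzero. ∎

LEMMA 3. *Let $X$ be compact and semialgebraic with $\dim X\leqslant k$. Let $\mathcal R\subset G_X$ be compact and semialgebraic with $\dim|\mathcal R|\leqslant n-3$. Then there is a compact semialgebraic $\mathcal D$ such that $\mathcal R\subset\mathcal D\subset G_X$, $\dim|\mathcal D|\leqslant n-2$, and $(X,\mathcal D)$ is good.*

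*Proof.* We use induction on $e:=\dim X$, the case $X=\emptyset$ being trivial. Put $j:=k-e$, so that $\ell+j-2=n-1-e$.

*Step 1: construction over a large open subset.* For $M$ outside a subset of $X$ of dimension less than $e$, we have $\dim|\mathcal R_M|\leqslant n-3-e$. For such $M$, choose a decomposition $E(M)=V\oplus W$ with

$$\dim V=\min\{\dim E(M),\,n-1-e\},\qquad\mathbb PW\cap|\mathcal R_M|=\emptyset.$$

This is possible. Either $W=0$, or the codimension of $W$ in $E(M)$ exceeds $\dim|\mathcal R_M|$ and a generic $W$ will do.

Choose bases of $V$ and $W$ semialgebraically in $M$. Triangulate $X$ so that these bases are defined, of constant cardinality and continuous on every open $e$-simplex. The union $U$ of these simplices is open in $X$, and $X':=X\setminus U$ is compact of dimension less than $e$.

For $M\in U$ and $t\in[0,1]$, define $T_t(v+w):=v+tw$ on $V\oplus W$. Every $L\in\mathcal R_M$ meets $W$ trivially, so $T_t$ is injective on $L$, even for $t=0$. Put

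$$\mathcal D_M:=\operatorname{Gr}V\cup\{T_tL:L\in\mathcal R_M,\ t\in[0,1]\}.$$

These fibres form a semialgebraic set $\mathcal D_U\supset\mathcal R_U$. It is closed in $G_U$, by the continuity of $V$ and $W$ and the compactness of $\mathcal R$ and $[0,1]$. Moreover $\dim|\mathcal D_M|\leqslant n-2-e$, whence $\dim|\mathcal D_U|\leqslant n-2$.

*Step 2: $(U,\mathcal D_U)$ is good.* It suffices to work over one open simplex $\sigma\cong\mathbb R^e$. Since $T_tT_s=T_{ts}$, the maps $T_t$ deform $\mathcal D_M$ within itself onto $\operatorname{Gr}V$, and $|\mathcal D_M|$ within itself onto $|\operatorname{Gr}V|$. (If $\operatorname{Gr}V$ is empty, so are $\mathcal R_M$ and $\mathcal D_M$.)

Next, write $z=z_++z_-$ with $z_+\in E(M)$ and $z_-\perp E(M)$. On $P_M$ we have $z_+\neq0$, and $[z]\mapsto[z_++tz_-]$ deforms $P_M$ within itself onto $\mathbb PE(M)$.

These deformations are continuous in $M\in\sigma$. They are proper, since they fix $M$ and $\mathbb G$ and $\mathbb P$ are compact. In the chosen bases, the inclusions

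$$\sigma\times(\operatorname{Gr}E,\operatorname{Gr}V)\subset(G_\sigma,\mathcal D_\sigma),\qquad\sigma\times(\mathbb PE,|\operatorname{Gr}V|)\subset(P_\sigma,|\mathcal D_\sigma|)$$

thus induce isomorphisms in homology, and they commute with $S$. The product with $\sigma$ shifts degrees by $e$, so Lemma 2 gives the claim.

*Step 3: gluing.* Let $\mathcal R':=\mathcal R_{X'}\cup(\overline{\mathcal D_U}\cap G_{X'})$, a compact set. The flats of its second part lie in the frontier of $|\mathcal D_U|$, so $\dim|\mathcal R'|\leqslant n-3$. The induction hypothesis provides a good pair $(X',\mathcal D')$ with $\mathcal D'\supset\mathcal R'$ and $\dim|\mathcal D'|\leqslant n-2$.

The set $\mathcal D:=\mathcal D_U\cup\mathcal D'$ is compact, contains $\mathcal R$, and satisfies $\dim|\mathcal D|\leqslant n-2$. Write $h_d(Y):=H_d(G_Y,\mathcal D_Y)$. Then $S$ maps the exact sequence

$$h_k(X')\to h_k(X)\to h_k(U)\to h_{k-1}(X')\to h_{k-1}(X)\to h_{k-1}(U)$$

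to the corresponding sequence for the pairs $(P_Y,|\mathcal D_Y|)$. It is surjective at the first and third terms, and injective at the fourth and sixth. By the two four lemmas, it is surjective at the second term and injective at the fifth. ∎

We can now prove the result on which all our necessary conditions rest.

THEOREM 1. *Let $0\leqslant k<n$, and let $B$ be a compact semialgebraic set of symmetric matrices of order $n+1$ with $\dim B\leqslant k+1$. Suppose that for every $\varepsilon>0$ there is a continuous map $\varphi:\mathbb P\to B$ such that:*

*(i) $\langle\varphi([z])z,z\rangle\geqslant-\varepsilon\|z\|^2$ for all $z\neq0$;*

*(ii) $\varphi^*:H^{k+1}(B;\mathbb Z/2)\to H^{k+1}(\mathbb P;\mathbb Z/2)$ is zero.*

*Then there is a sweep $\mathcal Z$ of order $k$ such that, on each $L\in\mathcal Z$, some $M\in B$ is positive semidefinite.*

*Proof.* The compact semialgebraic set $P_B$ is a deformation retract of a neighbourhood in $B\times\mathbb P$. By (i) and compactness, the graph of $\varphi$ lies in this neighbourhood when $\varepsilon$ is small. Hence some $\omega\in H_n(P_B)$ has the same image in $H_n(B\times\mathbb P)$ as this graph. In particular, $\omega$ projects to the fundamental class $[\mathbb P]$.

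Triangulate $B$ so that $\dim E(M)$ is constant on each open simplex, and let $X$ be the $k$-skeleton. We claim that $\omega$ restricts to zero over each open $(k+1)$-simplex $\sigma$.

As in Step 2 above, the map $H_n(P_\sigma)\to H_n(\sigma\times\mathbb P)$ identifies with $H_{n-k-1}(\mathbb PE)\to H_{n-k-1}(\mathbb P)$, so it is injective. Let $u$ generate $H_c^{k+1}(\sigma)$, let $\bar u$ be its image in $H^{k+1}(B)$, and let $\xi$ generate $H^1(\mathbb P)$. The group $H_n(\sigma\times\mathbb P)=\mathbb Z/2$ is detected by $u\times\xi^{n-k-1}$. The value of this class on the graph of $\varphi$ is

$$\langle\varphi^*\bar u\smile\xi^{n-k-1},[\mathbb P]\rangle,$$

which vanishes by (ii). This proves the claim. By exactness, $\omega$ comes from a class $\omega'\in H_n(P_X)$.

Apply Lemma 3 to $X$ with $\mathcal R=\emptyset$. The image of $\omega'$ in $H_n(P_X,|\mathcal D|)$ is then the class of $Sc$, for some $k$-chain $c\subset G_X$ with $\partial c\subset\mathcal D$. Let $\mathcal Z$ be the push-forward of $c$ to $\mathbb G$, and let $Y$ be the projection of $|\mathcal D|$ to $\mathbb P$. We have $|\partial\mathcal Z|\subset Y$ and $\dim Y\leqslant n-2$, which gives (S1).

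Since $S$ commutes with forgetting $M$, the chain $S\mathcal Z$ represents the image of $[\mathbb P]$ in $H_n(\mathbb P,Y)$. There are no nonzero $(n+1)$-chains in $\mathbb P$ and no nonzero $n$-chains in $Y$, so $S\mathcal Z=\mathbb P$. Thus every point outside a semialgebraic set of dimension less than $n$ lies on an odd number of flats of $\mathcal Z$, which gives (S2).

Finally, each $L\in\mathcal Z$ is contained in $E(M)$ for some $M\in X$. ∎

### 2.2. GLOBAL OPTIMALITY WITH CONVEX CONSTRAINTS

For $y\in C$, let $I(y):=\{i:g_i(y)=0\}$. The matrix $A$ is arbitrary, and our hypotheses are these:

- $Q_1,\dots,Q_m$ are positive semidefinite and $C$ is bounded;
- there is a point $x_0\in C^\circ$;
- $p<n$ is an integer such that, for each $y\in C$, the functions $g_i$, $i\in I(y)$, span a space of dimension at most $p$.

The last hypothesis holds in particular if at most $p<n$ constraints are active at any point of $C$. Since $C$ has boundary points, $p\geqslant1$. By convexity $C$ is the closure of $C^\circ$, so Lemma 1 applies.

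Now let $\bar x$ be a global maximizer. We verify the hypotheses of Theorem 1 with $k=p-1$.

*Construction of $B$.* Scale the constraints so that $g_i(x_0)=-1$, and take $\rho$ with $\|x\|<\rho$ on $C$. Define symmetric matrices by requiring, for $z=(x,1)$,

$$\langle M_0z,z\rangle=f(\bar x)-f(x),\qquad\langle M_iz,z\rangle=g_i(x)\quad(1\leqslant i\leqslant m),\tag{3}$$

and $\langle M_\infty z,z\rangle=\|x\|^2-\rho^2$.

For each nonempty active set $I=I(y)$, let $K_I:=\operatorname{conv}\{M_i:i\in I\}$. This polytope lies in a linear space of dimension at most $p$, and in the affine hyperplane of forms taking the value $-1$ at $(x_0,1)$. So $\dim K_I\leqslant p-1$, and

$$B:=\bigcup_I\Big(\operatorname{conv}(\{M_0\}\cup K_I)\cup\operatorname{conv}(\{M_\infty\}\cup K_I)\Big)$$

is a finite union of polytopes of dimension at most $p$.

*Construction of $\varphi$.* Let $\gamma$ be the gauge of $C$ centred at $x_0$. For $x\neq x_0$, the point $y(x):=x_0+(x-x_0)/\gamma(x)$ lies on the boundary of $C$. Given $\varepsilon>0$, choose $\delta\in(0,1)$ so small that, with $\tau:=1/(1-\delta)$:

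- $f\leqslant f(\bar x)+\varepsilon$ on $\{\gamma\leqslant\tau^2\}$;
- for each $y\in C$, the set $\{i:g_i(y)>-\delta\}$ is contained in an active set.

Both are possible by compactness. For the second, note that if an index set $J$ is contained in no active set, then $\min_{i\in J}g_i$ has a negative maximum on $C$.

For $x\neq x_0$, put

$$\theta_i(x):=\max\{0,\,g_i(y(x))+\delta\},\qquad\psi(x):=\frac{\sum_{i=1}^m\theta_i(x)M_i}{\sum_{i=1}^m\theta_i(x)}.$$

The denominator is at least $\delta$, so $\psi$ is continuous. Each of its values lies in some $K_I$. If $\gamma(x)\geqslant\tau$ and $\theta_i(x)>0$, the convexity of $g_i$ on the segment $[x_0,x]$ gives

$$g_i(x)\geqslant\gamma(x)\big(g_i(y(x))+1\big)-1>\tau(1-\delta)-1=0.\tag{4}$$

Take $R>\tau^2$ such that $\|x\|\geqslant\rho$ whenever $\gamma(x)\geqslant R$. Define

$$\varphi:=\begin{cases}M_0&\text{where }\gamma\leqslant\tau,\\ \psi&\text{where }\tau^2\leqslant\gamma\leqslant R,\\ M_\infty&\text{where }\gamma\geqslant R+1,\text{ and at infinity,}\end{cases}$$

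and interpolate linearly in $\gamma$ on the two remaining shells. This is a continuous map from $\mathbb P$ to $B$.

By (4) and the choice of $\delta$ and $R$, each matrix entering $\varphi(x)$ with positive weight takes a value at least $-\varepsilon$ at $z=(x,1)$, and $\|z\|\geqslant1$. At infinity the form $M_\infty$ is positive. So (i) holds.

Since $\varphi$ is constant on the hyperplane at infinity, it factors through the $n$-sphere. That sphere has no cohomology in degree $p$, because $0<p<n$. So (ii) holds.

*The multipliers.* Theorem 1 yields a sweep of order $p-1$. Let $F=\mathbb PL$ be one of its flats containing a point of $C^\circ$, and let $M\in B$ be positive semidefinite on $L$. At that point the forms $M_1,\dots,M_m,M_\infty$ are all negative. Hence

$$M=\lambda_0M_0+\sum_{i\in I}\lambda_iM_i$$

for some active set $I$, with $\lambda_0>0$ and $\lambda_i\geqslant0$. Division by $\lambda_0$ gives (2). By Carathéodory's theorem for cones, $\sum_{i\in I}\mu_ig_i$ can be rewritten as a nonnegative combination of at most $p$ of the same functions. We have proved our main result.

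THEOREM 2. *Under the hypotheses of this subsection, $\bar x\in C$ is a global maximizer in $(\mathcal P)$ if and only if there is a sweep of order $p-1$ such that, for each of its flats $F$ meeting $C^\circ$, some $\mu\in\mathbb R^m_+$ satisfies*

$$f(x)-\sum_{i=1}^m\mu_ig_i(x)\leqslant f(\bar x)\quad\textit{for all }x\in F\cap\mathbb R^n.$$

*Each $\mu$ can be chosen with at most $p$ nonzero components, belonging to constraints that are active together at some point of $C$.*

When $p=2$ the statement needs no topological language. A hyperplane has dimension $n-1$, so (S1) forces a sweep of order one to be a cycle in the dual projective space. Its homology class is nonzero, since $S\mathcal Z=\mathbb P$. It therefore contains a noncontractible loop, and this loop lifts to a path of nonzero affine functions with opposite endpoints. Conversely, the zero sets along such a path cover $\mathbb R^n$ by the intermediate value theorem, and the argument for Lemma 1 applies. This gives:

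THEOREM 3. *Let $n\geqslant3$, let the $g_i$ be convex, and let $C$ be bounded with $C^\circ\ne\emptyset$. Suppose that no three constraints are active at the same point of $C$. Then $\bar x\in C$ is a global maximizer if and only if there is a continuous path $(h_s)_{0\leqslant s\leqslant1}$ of nonzero affine functions, with $h_1=-h_0$, having the following property: whenever $\{h_s=0\}$ meets $C^\circ$, some $\mu\geqslant0$ with at most two nonzero components satisfies $\mathcal L(\cdot,\mu)\leqslant f(\bar x)$ on $\{h_s=0\}$.*

REMARK 2. Together with (1), Theorem 2 gives a duality formula without gap:

$$\max_Cf=\min_{\mathcal Z}\ \sup_{F\in\mathcal Z,\ F\cap C^\circ\neq\emptyset}\ \inf_{\mu\geqslant0}\ \sup_{x\in F\cap\mathbb R^n}\mathcal L(x,\mu),$$

where $\mathcal Z$ ranges over the sweeps of order $p-1$.

### 2.3. THE ORDER CANNOT BE LOWERED

Let $2\leqslant p<n$ and $m\geqslant p$. Write $x=(y,w)\in\mathbb R^{p-1}\times\mathbb R^{n-p+1}$. Let $v_1,\dots,v_p$ be unit vectors forming a regular simplex centred at the origin of $\mathbb R^{p-1}$. With $\eta:=1/(2p^2)$, take

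$$f(x):=\|y\|^2,\qquad g_i(x):=\begin{cases}\eta\|x\|^2+\langle v_i,y\rangle-1&\text{if }i\leqslant p,\\ \frac\eta2\|x\|^2-1&\text{if }i>p.\end{cases}$$

Averaging the first $p$ constraints gives $\eta\|x\|^2\leqslant1$ on $C$, so the other constraints are never active. For $x\in C$, the point $y$ lies in the simplex $\{\langle v_i,\cdot\rangle\leqslant1,\ i\leqslant p\}$, whose circumradius is $p-1$. Hence $\max_Cf\leqslant(p-1)^2$.

Let $\Omega$ be the open neighbourhood of $0$ on which all the $g_i$ are less than $-1/2$. Suppose that $\mathcal L(\cdot,\mu)\leqslant\max_Cf$ on an affine subspace $F$ meeting $\Omega$, with $\mu\geqslant0$. Evaluation at a point of $F\cap\Omega$ gives $\sum_i\mu_i\leqslant2(p-1)^2$.

In a direction $(y,0)\neq0$, the quadratic part of $\mathcal L(\cdot,\mu)$ is then at least

$$\Big(1-\eta\sum_i\mu_i\Big)\|y\|^2>0.$$

Since $\mathcal L(\cdot,\mu)$ is bounded above on $F$, no such direction is parallel to $F$. Thus $\dim F\leqslant n-p+1$. A semialgebraic family of such subspaces needs at least $p-1$ parameters to cover $\Omega$. We have shown:

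THEOREM 4. *For $2\leqslant p<n$ and $m\geqslant p$, there is an instance of $(\mathcal P)$ with $A\neq0$ positive semidefinite, all $Q_i$ positive definite, $C^\circ\neq\emptyset$, and at most $p$ constraints active at any feasible point, which has the following property. Let $\bar x$ be a global maximizer. Every semialgebraic family of flats that covers $C^\circ$, and whose members meeting $C^\circ$ each satisfy (2) for some $\mu\geqslant0$, has dimension at least $p-1$ and contains flats of codimension at least $p-1$. In particular, $(\mathrm O_k)$ fails for $k<p-1$.*

### 2.4. GLOBAL OPTIMALITY WITH NONCONVEX CONSTRAINTS

We now let the matrices $A,Q_1,\dots,Q_m$ be arbitrary symmetric matrices.

THEOREM 5. *Suppose that $C$ is the closure of $C^\circ$, that $0\leqslant k<n$, and that one of the following holds:*

*(a) the functions $g_1,\dots,g_m$ span a space of dimension at most $k+1$;*

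*(b) $k+1<n$, the matrix $Q_1$ is positive definite, and at most $k+1$ of the $g_i$ vanish at any point of $\{g_1\leqslant0\}$.*

*Then $\bar x\in C$ is a global maximizer in $(\mathcal P)$ if and only if $(\mathrm O_k)$ holds.*

*Proof.* Sufficiency is Lemma 1. Let $\bar x$ be a global maximizer, and define $M_0,\dots,M_m$ by (3). It is enough to apply Theorem 1 to a set $B$ of matrices $\sum_{i=0}^m\lambda_iM_i$ with $\lambda\geqslant0$, $\lambda\neq0$. Indeed, as in Section 2.2, $\lambda_0$ must be positive on each flat meeting $C^\circ$.

(a) If $0\in\operatorname{conv}\{M_0,\dots,M_m\}$, take $B=\{0\}$. Otherwise some linear functional is positive on all the $M_i$, and we rescale them so that it equals $1$ on each. Their convex hull $B$ then has dimension at most $k+1$. It is contractible, so (ii) is automatic.

Optimality gives $\max_{0\leqslant i\leqslant m}\langle M_iz,z\rangle\geqslant0$ for $z=(x,1)$, and hence for all $z$ by homogeneity and continuity. For $\|z\|=1$, let $\varphi([z])$ be the average of the $M_i$ with weights $\max\{0,\langle M_iz,z\rangle+\varepsilon\}$. Then (i) holds.

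(b) Let $B$ be the union of the convex hulls of at most $k+2$ of the matrices $M_0,\dots,M_m$. Since $g_1$ is coercive, we can choose $\delta>0$ with two properties. First, $f\leqslant f(\bar x)+\varepsilon$ wherever all $g_i<\delta$. Second, at most $k+1$ indices satisfy $|g_i|<\delta$ at any point where $g_1<\delta$. Put

$$\theta_i:=\min\{1,\max\{0,g_i/\delta\}\},\qquad\lambda_i:=\theta_i\prod_{1\leqslant j<i}(1-\theta_j),\qquad\lambda_0:=\prod_{j=1}^m(1-\theta_j),$$

and $\varphi:=\sum_{i=0}^m\lambda_iM_i$. The weights are continuous, nonnegative and of sum $1$.

Order the indices as $1,\dots,m,0$. If $\lambda_i$ and a later weight are both positive at a point, then $0<g_i<\delta$ and $g_1<\delta$ there. So at most $k+2$ weights are positive, and $\varphi$ takes its values in $B$. Outside a bounded set we have $\varphi=M_1$, and we extend $\varphi$ to $\mathbb P$ by this value.

For $i\geqslant1$, $\lambda_i>0$ implies $g_i>0$, while $\lambda_0>0$ implies $f\leqslant f(\bar x)+\varepsilon$. The form $M_1$ is positive at infinity. So (i) holds. Finally $\varphi$ factors through the $n$-sphere and $0<k+1<n$, which gives (ii). ∎

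For $k=0$, case (a) contains the one-constraint theorem of [12]. Case (b) with $k=0$ is an exactness result for nonintersecting constraints, of the kind obtained in [14].

## 3. Conclusion

For a bounded, strictly feasible system of convex quadratic constraints, at most $p<n$ of which are active together, a certificate of global optimality has two ingredients:

- a family of flats with $p-1$ parameters, satisfying a boundary condition and a parity condition;
- on each flat meeting the interior of the feasible set, a classical Lagrangian certificate with at most $p$ nonzero multipliers.

No smaller number of parameters works for all such problems. Two questions remain open here. The first is how large the degree of the sweep has to be. The second is whether the sweep can always be chosen without boundary, as it is for $p\leqslant2$.
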